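# Fast Approximation Schemes for the Joint Discretization of Two Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical attributes that interact ought to be discretized together. Already for two attributes, with at most $k$ intervals on each, minimizing Training Set Error (*TSE*) is NP-hard. The known fixed-parameter algorithm applies to two-class samples that can be discretized without any error.

We show that for two attributes, $n$ examples, and any number of classes, the minimum *TSE* can be approximated within a factor $1+\varepsilon$ in deterministic time $2^{O(k^2)}\varepsilon^{-O(k)}n^{1+o(1)}$. No additional intervals are used. If the minimum is $t$, it can be attained exactly in time $2^{O(k^2)}(t+1)^{O(k)}n\log^2 n$. For the Gini index and entropy with $m$ classes, the factor $1+\varepsilon$ is reached in time $(\varepsilon^{-1}\log n)^{O(mk^2)}n$. The algorithms use class alternations to prune the sample to a sparse subset.

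Under the Exponential Time Hypothesis, the exponents of $1/\varepsilon$ and $t+1$ in the bounds for *TSE* are optimal up to a constant factor. With three attributes, no finite approximation factor is attainable in time $g(k)n^{O(1)}$ for any computable $g$, unless FPT = W[1].

## 1. Introduction

Suppose that labeled examples are described by two numerical attributes, and that each range is to be divided into at most $k$ intervals. The two divisions together form a grid, and each cell of the grid predicts its most frequent class. The *Training Set Error* (*TSE*) of the grid is the number of examples for which this prediction is wrong. We study how quickly a grid of minimum, or almost minimum, error can be found.

A single attribute is easy to handle. With $n$ sorted examples and $m$ classes, dynamic programming takes $O(kmn)$ time (Auer, 1997; Birkendorf, 1997). Elomaa and Rousu (2002) accelerated it by restricting the search to *alternation points*. Treating the attributes one at a time, however, misses their interaction. If the classes form a $2\times2$ chessboard, neither attribute alone suggests a cut point, although one cut point on each removes all errors.

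The joint problem is NP-hard (Chlebus & Nguyen, 1998), and exhaustive search examines $n^{\Theta(k)}$ grids. Better methods are known at two extremes. If there are two classes and an error-free grid exists, one can be found in time $2^{O(k^2\log k)}n^{O(1)}$ (Kratsch et al., 2021). If every grid errs on a constant fraction of the sample, exhaustive search on a small random subsample comes close to the optimum. Neither method covers a sample that a grid describes well but not perfectly.

In this paper we cover all error levels. For two attributes and any number of classes, we find a grid that respects the arity bound and has at most $1+\varepsilon$ times the minimum error, in deterministic time
$$2^{O(k^2)}\,\varepsilon^{-O(k)}\,n^{1+o(1)}.$$
We are not aware of an earlier algorithm with this guarantee in which the exponent of $n$ is independent of $k$. The method extends to the Gini index and entropy, with a running time that also depends exponentially on $m$. Under standard complexity assumptions, the result for *TSE* cannot be made exact, its exponent of $1/\varepsilon$ cannot be lowered to $o(k)$, and it does not extend to three attributes.

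Section 2 defines the problem and reviews earlier algorithms. In Section 3 we use alternations to discard data points and prove that those remaining are sparse. Section 4 turns sparsity into an exact algorithm for samples with few errors. The approximation schemes are derived in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2. Minimum *TSE* Discretization of Two Attributes

A sample $S$ consists of $n\ge2$ points $p=(x(p),y(p))$, each with a class in $\{1,\dots,m\}$, where $m\le n$. A set of points is *pure* if it contains at most one class. For a vector $b=(b_1,\dots,b_m)$ of class counts with sum $|b|$, define
$$\delta(b)=|b|-\max_c b_c,\qquad \mathit{Gini}(b)=|b|-\sum_c\frac{b_c^2}{|b|},\qquad \mathit{Ent}(b)=\sum_c b_c\log\frac{|b|}{b_c}.$$
Logarithms are binary, and terms with $b_c=0$ are zero. Each function vanishes exactly on pure sets. Since $\delta(b+b')\ge\delta(b)+\delta(b')$, neither splitting a set nor deleting points increases the error.

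The two attributes may have different arity bounds, both at most $k$, where $k\ge2$. We replace the values by their ranks $1,\dots,n$, breaking ties arbitrarily. A cut at position $z\in U=\{0,\dots,n\}$ separates the ranks up to $z$ from the larger ones. A *grid* $G$ is given by
$$0=u_0\le u_1\le\dots\le u_k=n,\qquad 0=v_0\le v_1\le\dots\le v_k=n.$$
Its *columns* are the intervals $(u_{i-1},u_i]$, its *rows* are the intervals $(v_{j-1},v_j]$, and its *cells* are their products. Empty intervals are allowed.

Each of the $2k-2$ variable cuts has a set of *legal* positions, which always includes $n$. Positions between tied values are illegal. If an arity bound is below $k$, the surplus cuts have $n$ as their only legal position. A grid is legal if all its cuts are.

We write $\mathit{TSE}(S,G)$, $\mathit{Gini}(S,G)$, and $\mathit{Ent}(S,G)$ for the sums of $\delta$, *Gini*, and *Ent* over the cells of $G$. The task is to minimize one of these over the legal grids. Subsets of the sample keep their coordinates. Accordingly, in Sections 3 and 4 a sample is any set of at most $n$ points in $\{1,\dots,n\}^2$ with distinct coordinates on each axis. Arithmetic operations, including logarithms, have unit cost, and $0<\varepsilon\le1/2$ throughout.

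Let us now review earlier work. For one attribute, Fulton, Kasif, and Salzberg (1995) gave an $O(kn)$ algorithm for two classes, which Auer (1997) and Birkendorf (1997) generalized. Fayyad and Irani (1992) pruned the cut point candidates by examining the neighboring examples. Elomaa and Rousu (2002) developed such pruning for *TSE*. They also showed that each alternation point is optimal in some context, so that further pruning has to look beyond adjacent values.

For two attributes, Călinescu et al. (2005) approximate the number of cuts in an error-free grid within a factor of two. Elomaa, Kujala, and Rousu (2005) give polynomial-time approximations for multivariate discretization by set covering and by rounding a linear program. Bonnet, Giannopoulos, and Lampis (2017) conjectured that the error-free two-class problem is fixed-parameter tractable in the number of cuts, and Kratsch et al. (2021) proved it. Kozma and Tan (2026) study further exact algorithms for that problem.

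Like Kratsch et al., we start from a grid with too many intervals and count class alternations inside strips. They proceed by branching to a special constraint satisfaction problem. We instead delete data points, and obtain a sparsity bound that is polynomial in the number of errors. This polynomial dependence is what makes an approximation scheme possible.

## 3. Pruning Data Points in Preprocessing

Fix an integer error bound $t\ge0$ and let $\alpha=k+2t$. Given an interval $J$ of the $y$-axis, list the points with $y(p)\in J$ in increasing order of $x$. An *alternation* is a pair of consecutive points of different classes. We call $J$ *crowded* if its list has at least $\alpha$ alternations. Crowded intervals of the $x$-axis are defined symmetrically.

Inserting a point into a list never reduces the number of alternations. Hence an interval that contains a crowded interval is crowded. The minimal crowded intervals can be found in $O(n\log n)$ time by sliding a window and keeping its list in a search tree. A grid is *admissible* if none of its rows or columns is crowded. When we prune $S$, these notions continue to refer to $S$.

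**Lemma 1** *Every grid $G$ with $\mathit{TSE}(S,G)\le t$ is admissible.*

**Proof** Suppose that a row is crowded. The cuts on the $x$-axis separate at most $k-1$ of its alternations, so at least $2t+1$ alternations lie within cells. Each of these contains a misclassified point, and a point belongs to at most two of them. Thus there are more than $t$ errors. Columns are symmetric. □

For the rest of this section, assume that we have an auxiliary grid $G_0$ with at most $2k$ intervals on each axis and at most $t$ errors. It need not be legal. Section 4 shows how to obtain it.

Label the cells of $G_0$ by majority classes, and let $X$ be the set of misclassified points. For every $p\in X$, add cuts immediately before and after $p$ on both axes. We call the result the *frame*. It has at most $f=2k+2t$ intervals on each axis, and all its cells are pure.

Let $p$ lie in the frame cell $Z$. An *upper witness* for $p$ is a point $q\in S$ such that

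- the class of $q$ differs from that of $p$,
- $y(q)$ lies above the $y$-range of $Z$, and
- the interval $[y(p),y(q)]$ is not crowded.

Lower, left, and right witnesses are defined symmetrically. Let $R(p,q)$ be the smallest closed axis-parallel rectangle containing $p$ and $q$. The *depth* of $p$ is
$$d(p)=\min_q\,|S\cap Z\cap R(p,q)|,$$
where $q$ ranges over witnesses of all four kinds. If there is no witness, $d(p)=\infty$.

All depths can be computed in $O(f^2n\log n)$ time. Indeed, a best upper witness is one that is nearest to $p$ in the $x$-direction, on the left or on the right. For each $Z$, insert the points of other classes above $Z$ into a persistent search tree keyed by $x$, in increasing order of $y$. Two searches and two rectangle counts, each taking $O(\log n)$ time, then handle $p$. The other directions are alike.

**Lemma 2** *Let $C$ be an impure cell of an admissible grid, and let $Z$ be a frame cell. The points of $S\cap C\cap Z$ can be ordered as $p_1,p_2,\dots$ so that $d(p_i)\le i$ for all $i$.*

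**Proof** Assume that the set is nonempty. The cell $C$ contains a point $q$ whose class differs from that of $Z$. It lies outside $Z$, and by symmetry we may assume that it lies above the $y$-range of $Z$. Order the points by decreasing $y$.

The interval $[y(p_i),y(q)]$ lies within a row of the grid, so $q$ is an upper witness for $p_i$. The rectangle $R(p_i,q)$ lies in $C$ and contains no point below $p_i$. Its points in $Z$ are therefore among $p_1,\dots,p_i$. □

It follows that deep points may be discarded.

**Theorem 3** *Let $K=\{p\in S\mid d(p)\le t+1\}$. If $G$ is admissible and $\mathit{TSE}(K,G)\le t$, then $\mathit{TSE}(K,G)=\mathit{TSE}(S,G)$.*

**Proof** A cell that is pure in $S$ contributes zero to both sides. Let $C$ be an impure cell and $c$ a majority class of $K\cap C$. Consider a frame cell $Z$ of a class other than $c$. All points of $K\cap C\cap Z$ are misclassified, so there are at most $t$ of them. By Lemma 2, there are at least $\min\{t+1,|S\cap C\cap Z|\}$ of them. Hence $K$ contains all of $S\cap C\cap Z$.

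Predicting $c$ in $C$ thus makes the same errors on $S$ as on $K$. This gives $\mathit{TSE}(S,G)\le\mathit{TSE}(K,G)$. The reverse inequality holds because $K\subseteq S$. □

The set $K$ may still be large. What we gain is a restriction on the arrangement of its points. Call $H\subseteq U\times U$ *$D$-sparse* if

1. every element of $U$ occurs in at most $D$ pairs of $H$, and
2. for every partition of $U$ into $N$ intervals, at most $DN$ of the $N^2$ products of two of these intervals meet $H$.

The union of a $D$-sparse set and a $D'$-sparse set is $(D+D')$-sparse.

**Theorem 4** *Let $Q$ be a set of sample points in one frame cell $Z$, and let $\tau\ge1$ be an integer. Suppose that each $p\in Q$ has an upper witness $q(p)$ with $|Q\cap R(p,q(p))|\le\tau$. Then $Q$ is $(2\tau\alpha+1)$-sparse. The same holds for each of the other three directions.*

**Proof** Say that an interval of the $x$-axis *straddles* a horizontal cut if it contains the $x$-coordinates of points of $Q$ on both sides of the cut. We first show that at most $2\tau\alpha$ disjoint intervals can straddle the same cut.

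Suppose that $I_0<I_1<\dots<I_{2\tau\alpha}$ all do. For each $I_i$, choose a point $h_i\in Q$ above the cut and a point $l_i\in Q$ below it. Consider the $\alpha$ indices $i=\tau,3\tau,\dots,(2\alpha-1)\tau$, and write $q_i=q(l_i)$. Every $h_j$ lies higher than $l_i$ and lower than $q_i$. If $x(q_i)\ge x(h_{i+\tau})$, then $R(l_i,q_i)$ contains the $\tau+1$ points $l_i,h_{i+1},\dots,h_{i+\tau}$, contrary to the assumption. The same argument applies on the left, so
$$x(h_{i-\tau})<x(q_i)<x(h_{i+\tau}).$$
Consequently, the points
$$h_0,\ q_\tau,\ h_{2\tau},\ q_{3\tau},\ \dots,\ h_{2\tau\alpha}$$
appear in this order from left to right, and consecutive ones differ in class. Let $q_i$ be the highest of these witnesses. The interval $[y(l_i),y(q_i)]$ contains the $y$-coordinates of all the displayed points, so it is crowded. This contradicts the definition of a witness.

Now partition $U$ into $N$ intervals. An interval $I$ for which $r\ge1$ products $I\times J$ meet $Q$ straddles at least $r-1$ of the $N-1$ horizontal borders. Summing over $I$, at most $N+2\tau\alpha(N-1)$ products meet $Q$. Finally, each element of $U$ occurs in at most two points of $Q$. □

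Group the points of $K$ by their frame cell and by the direction of a witness attaining their depth. Theorem 4 applies to each group with $\tau=t+1$. Hence $K$ is $D$-sparse for
$$D=4f^2\bigl(2(t+1)\alpha+1\bigr)=O\bigl((k+t)^4\bigr).\tag{1}$$
This bound depends neither on the sample size nor on the number of classes.

## 4. Searching the Pruned Sample

### 4.1 Dynamic Programming on a Sparse Set

Our search repeatedly merges adjacent intervals of $U$ and keeps optimal solutions to small connected subproblems. This scheme was introduced by Guillemot and Marx (2014) for permutation patterns, and it underlies twin-width (Bonnet et al., 2022). Hatzel et al. (2023) applied twin-width to constraint satisfaction, and Balabán, Mock, and Rossmanith (2025) to counting objectives. We prove the weighted version that we need, with an explicit dependence on $D$. Square brackets around a condition denote its indicator.

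**Theorem 5** *Let $H\subseteq U\times U$ be $D$-sparse and contain all pairs $(a,a)$. Let $s\ge2$ and*
$$\Phi(z_1,\dots,z_s)=\sum_{i,j=1}^{s}\ \sum_{(a,b)\in H}\omega_{ijab}\,[z_i\ge a]\,[z_j\ge b],$$
*where the real coefficients are given. A minimizer of $\Phi$ over $U^s$ can be found in time $(sD)^{O(s)}n\log n$.*

**Proof** Two intervals $I,J$ of a partition of $U$ are *neighbors* if $I\times J$ or $J\times I$ meets $H$. In particular, each interval is its own neighbor. The *degree* of an interval is its number of neighbors.

*Merging.* Start with the partition into singletons, where all degrees are at most $D$. In a partition into $N\ge2$ intervals, the degrees sum to at most $2DN$. There are $\lfloor N/2\rfloor\ge N/3$ disjoint pairs of consecutive intervals, so some consecutive pair has degree sum at most $\Delta=6D$. Merge such a pair. The new interval has degree at most $\Delta$, and no other degree grows. We thus reach the partition $\{U\}$ in $n$ steps, with all degrees at most $\Delta$ throughout. Using a priority queue, each step takes $D^{O(1)}\log n$ time.

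*States.* A state of a partition specifies a nonempty set $A\subseteq\{1,\dots,s\}$ and an interval $I_i$ of the partition for each $i\in A$. These intervals need not be distinct, but they must form a connected set under the neighbor relation. Let $\mathcal N$ be the set of all their neighbors. Removing the intervals of $\mathcal N$ from $U$ leaves at most $s\Delta+1$ maximal intervals, called *gaps*. The state also specifies a gap for every $j\notin A$. A vector $z$ *fits* the state if each variable lies in its specified interval or gap.

On the vectors fitting a state, $\Phi$ is a function of $z_A=(z_i)_{i\in A}$ plus a function of the other variables. To see this, consider a term $[z_i\ge a][z_j\ge b]$ with $i\in A$ and $j\notin A$, where $(a,b)$ or $(b,a)$ belongs to $H$. If $a\notin I_i$, the first factor is constant. If $a\in I_i$, then $b$ lies in an interval of $\mathcal N$, and the second factor is constant.

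Hence some value of $z_A$ is optimal for all fitting values of the other variables. We maintain a table containing such a value for every state. For the partition into singletons, the entries are forced.

*Combining entries.* Let each variable of a set $A$ be restricted to an interval of the partition, now without requiring connectivity. Let the remaining variables be fixed outside all neighbors of these intervals. Split $A$ into $A_1,\dots,A_r$ according to the connected components of its intervals.

For each $l$, every variable outside $A_l$ is confined to a single gap of $A_l$. Thus all vectors under consideration fit one state with index set $A_l$. Start from a minimizer under the given restrictions, and replace $z_{A_1},\dots,z_{A_r}$ in turn by the entries of these states. No replacement increases $\Phi$. The $r$ entries together therefore form a minimizer.

*Updating the table.* Suppose that $I'$ and $I''$ are merged into $I$. A new state with $I\notin\mathcal N$ is also an old state with the same fitting vectors, and it keeps its entry.

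For a new state with $I\in\mathcal N$, fix the variables outside $A$ anywhere in their gaps. For each $i\in A$ with $I_i=I$, choose either $I'$ or $I''$. There are at most $2^s$ choices. In each of them, the old neighbors of the resulting intervals are contained in intervals of $\mathcal N$, so the fixed variables avoid them. We can thus obtain a minimizer for each choice by combining old entries. The best of these is a correct new entry. All new entries are computed before any old entry is overwritten. After the last merge, the state with $A=\{1,\dots,s\}$ holds a global minimizer.

*Time.* If $I\in\mathcal N$, then $I$ and the intervals $I_i$ form a connected set of size at most $s+1$. Such a set is the set of intervals visited by some walk of length $2s$ from $I$, so there are at most $\Delta^{2s}$ of them. Assigning intervals and gaps to the variables gives $(sD)^{O(s)}$ states to update per merge.

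The table is kept in a search tree. An evaluation of $\Phi$ consists of $s^2$ weighted dominance sums in the plane. Each takes $O(\log n)$ time after $O(s^2Dn\log n)$ total preprocessing. The bound follows. □

Once the predictions of the cells are fixed, choosing the cuts is a problem of this form.

**Corollary 6** *Let $K\subseteq S$ be $D$-sparse. Suppose that a nonnegative cost is given for placing each $p\in K$ in each cell $(i,j)$. In time $(kD)^{O(k)}n\log n$ one can find a legal admissible grid of least total cost, or determine that no legal admissible grid exists.*

**Proof** The variables are the $2k-2$ cuts. In a grid, the indicator that $p$ lies in cell $(i,j)$ is
$$\bigl([u_i\ge x(p)]-[u_{i-1}\ge x(p)]\bigr)\bigl([v_j\ge y(p)]-[v_{j-1}\ge y(p)]\bigr).$$
Multiply these expressions by their costs and sum them. Then add the following indicators, and their counterparts on the other axis, each with a coefficient exceeding twice the sum of all costs:

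- $[v_{j-1}\ge a](1-[v_j\ge a])$ for each $a$, which detects cuts that are out of order;
- $[v_j\ge a]-[v_j\ge a+1]$ for each illegal position $a$ of $v_j$;
- $(1-[v_{j-1}\ge a])[v_j\ge b]$ for each minimal crowded interval $[a,b]$.

If a legal admissible grid exists, the minimizers of this sum are exactly the required grids.

Let $H$ consist of $K$, the diagonal, and the endpoint pairs of the minimal crowded intervals of both axes. On each axis these pairs increase strictly in both coordinates, so they form a 2-sparse set. Hence $H$ is $(D+5)$-sparse. Constant and one-variable terms can be written using the diagonal, so Theorem 5 applies. □

### 4.2 Finding the Exact Optimum

It remains to find the auxiliary grid and the labels of the cells. For the former we use a divide-and-conquer form of iterative compression (Reed, Smith & Vetta, 2004).

**Theorem 7** *For two attributes, any number of classes, and a given integer $t\ge0$, one can find a TSE-optimal legal grid if the minimum is at most $t$, and otherwise report that it exceeds $t$, in deterministic time*
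$$2^{O(k^2)}(t+1)^{O(k)}\,n\log^2n.$$

**Proof** A sample with at most one point is trivial. Otherwise, split $S$ at $x=\lfloor n/2\rfloor$, rerank both halves, and solve them recursively with all positions legal. The two minima sum to at most the minimum for $S$. If either call fails, or the sum exceeds $t$, we report failure. Otherwise the cuts of the two solutions, together with the middle cut, give an auxiliary grid $G_0$ as required in Section 3. Compute $X$, the frame, and the set $K$ of Theorem 3.

Next we list labelings of the $k\times k$ cells so that, for every grid, one of them gives each cell a majority class with respect to $K$. Guess, for each cut, which frame interval contains its position, treating $\{0\}$ as an additional interval. There are at most $(f+1)^{2k}$ guesses that respect the order of the cuts. Each coordinate of a point of $X$ is a frame interval by itself. The guess therefore determines which cell contains each point of $X$.

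The guess also confines column $i$ to a run of $a_i$ columns of $G_0$, from the one containing $u_{i-1}$ to the one containing $u_i$. Here position $0$ is counted in the first column. Since $\sum_i(a_i-1)\le2k-1$, we have $\sum_i a_i\le3k$, and hence $\prod_i a_i\le3^k$. Similarly, row $j$ is confined to $b_j$ rows of $G_0$, with $\prod_j b_j\le3^k$.

As candidates for cell $(i,j)$, take the labels of these $a_ib_j$ cells of $G_0$, and one most frequent class among the points of $X\cap K$ in the cell. A class outside the first group occurs in the cell only on points of $X$. Hence some candidate is a majority class with respect to $K$. The number of labelings per guess is at most
$$\prod_{i,j}(a_ib_j+1)\le2^{k^2}\cdot3^{k^2}\cdot3^{k^2}=18^{k^2}.$$

For each labeling, apply Corollary 6 with cost 1 for a misclassified point and 0 otherwise. The guess need not be enforced. The cost of a grid $G$ is always at least $\mathit{TSE}(K,G)$, with equality for some labeling in our list. We therefore obtain a grid minimizing $\mathit{TSE}(K,G)$ among the legal admissible grids.

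By Lemma 1, a legal grid with at most $t$ errors on $S$ takes part in this minimization, and its error on $K$ is no larger. If the computed minimum is at most $t$, Theorem 3 thus shows that the computed grid is optimal for $S$. If it is larger, or no grid is found, the minimum for $S$ exceeds $t$.

By (1), the time outside the recursive calls is $18^{k^2}(k+t)^{O(k)}n\log n$. There are $O(\log n)$ levels of recursion, and $(k+t)^{O(k)}\le2^{O(k^2)}(t+1)^{O(k)}$. □

If the minimum is unknown, one may try $t=0,1,2,4,\dots$. The case $t=0$ with two classes contains the tractability theorem of Kratsch et al. (2021). For what follows, the important feature is that the running time stays almost linear in $n$ when $t$ is polylogarithmic.

## 5. Approximation Schemes for Arbitrary Error Levels

### 5.1 Thinning the Sample

When the minimum is large, we thin the sample until it becomes polylogarithmic. The subsets we need are relative approximations (Har-Peled & Sharir, 2011). We construct them deterministically by Raghavan's (1988) method of pessimistic estimators.

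Regard the class as a third coordinate, and call a product of three integer intervals a *brick*. Put
$$\lambda=\lceil\log n\rceil+1,\qquad \Lambda=64\lambda^3\ln(2n\lambda^3)=O(\log^4n).$$

**Lemma 8** *Given $Q\subseteq S$, a weight $w\ge1$, and $0<\gamma\le1$, one can find in time $O(|Q|\lambda^4)$ a subset $Q'\subseteq Q$ such that every brick $B$ satisfies*
$$\bigl|\,w|Q'\cap B|-|Q\cap B|\,\bigr|\le\gamma|Q\cap B|+w\Lambda/\gamma.$$
*For $w=1$ we take $Q'=Q$.*

**Proof** Call a brick dyadic if all three of its intervals are dyadic. Each point lies in $\lambda^3$ dyadic bricks, and every brick is a disjoint union of at most $8\lambda^3$ dyadic ones.

Let $\eta=\gamma/4$. Process the points one at a time, setting $e_p=1-1/w$ if $p$ is kept and $e_p=-1/w$ if it is dropped. Maintain
$$\Psi=\sum_B\Bigl(\prod_p(1+\eta e_p)+\prod_p(1-\eta e_p)\Bigr).$$
The sum is over the dyadic bricks meeting $Q$, and the products are over their processed points. Initially $\Psi\le2n\lambda^3$. The next value of $\Psi$ is affine in $e_p$ and equals the current value at $e_p=0$. One of the two choices therefore does not increase $\Psi$, and we make that choice. Only $\lambda^3$ bricks are affected.

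Consider a dyadic brick with $b$ points, of which $b'$ are finally kept. Then $\sum e_p=b'-b/w$ and $\sum e_p^2\le b'+b/w$. Both of its products are at most $2n\lambda^3$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$|wb'-b|\le\eta(wb'+b)+w\ln(2n\lambda^3)/\eta.$$
Since $wb'+b\le2b+|wb'-b|$, it follows that
$$|wb'-b|\le\gamma b+8w\ln(2n\lambda^3)/\gamma.$$
Summing over a dyadic decomposition proves the claim. □

Fix $0<\gamma<1$. For each power of two $w$ with $1\le w\le n$, let $S_w$ be the result of applying Lemma 8 to $S$. Let $F$ be one of our evaluation functions, and let $\mathit{OPT}$ be its minimum on $S$.

**Lemma 9** *Let $\beta>0$ satisfy $\mathit{OPT}\le\beta n$, and suppose that for all these $w$ and all grids $G$,*
$$(1-\gamma)F(S,G)-\beta w\ \le\ wF(S_w,G)\ \le\ (1+\gamma)F(S,G)+\beta w.\tag{2}$$
*Let $t=\lceil5\beta/\gamma\rceil$. Suppose that a procedure returns a legal grid within a factor $\rho\ge1$ of the minimum whenever that minimum is at most $t$. If it is run on every $S_w$, one of its outputs $G$ satisfies*
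$$F(S,G)\le\rho\,\frac{1+3\gamma}{1-\gamma}\,\mathit{OPT}.$$

**Proof** If $\mathit{OPT}<\beta/\gamma$, the run on $S_1=S$ suffices. Otherwise, let $w$ be the largest power of two with $\beta w\le\gamma\,\mathit{OPT}$. Then $1\le w\le n$ and $\mathit{OPT}<2\beta w/\gamma$. By (2), the minimum on $S_w$ is at most $(1+\gamma)\mathit{OPT}/w+\beta\le t$. The grid $G$ returned for $S_w$ therefore satisfies
$$(1-\gamma)F(S,G)\le\rho\bigl((1+\gamma)\mathit{OPT}+\beta w\bigr)+\beta w\le\rho(1+3\gamma)\mathit{OPT}.\qquad\square$$

### 5.2 Training Set Error

We can now prove the main result.

**Theorem 10** *For two attributes and any number of classes, a legal grid whose TSE is at most $1+\varepsilon$ times the minimum can be found in deterministic time*
$$2^{O(k^2)}(\varepsilon^{-1}\log n)^{O(k)}\,n\ \le\ 2^{O(k^2)}\,\varepsilon^{-O(k)}\,n^{1+o(1)}.$$
*The $o(1)$ term does not depend on $k$, $m$, or $\varepsilon$.*

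**Proof** Let $\gamma=\varepsilon/5$ and $\beta=2k^2\Lambda/\gamma$. Fix a grid and any labels for its cells. The misclassified points are those in at most $2k^2$ disjoint bricks: for each cell, one for the classes below its label and one for those above. By Lemma 8, the error counts $e$ on $S$ and $e'$ on $S_w$ satisfy $|we'-e|\le\gamma e+\beta w$.

Taking majority labels for $S$ gives the right inequality of (2). Taking majority labels for $S_w$ gives the left one. Also $\mathit{OPT}\le n\le\beta n$. Apply Lemma 9 with the algorithm of Theorem 7, for which $\rho=1$, and return the output that is best on $S$. The factor obtained is $(1+3\gamma)/(1-\gamma)\le1+\varepsilon$.

There are $O(\log n)$ runs, each with $t=O(k^2\varepsilon^{-2}\log^4n)$. This gives the first time bound. The second follows from $(\log n)^{r}\le2^{r^2}\cdot2^{(\log\log n)^2}$ with $r=O(k)$. □

### 5.3 Gini Index and Entropy

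For the Gini index and entropy, the size of the majority class in an impure cell matters too. We therefore cannot discard all deep points. Instead we thin them at a rate determined by their depth, following the idea of sensitivity sampling (Langberg & Schulman, 2010).

We need three properties of $F\in\{\mathit{Gini},\mathit{Ent}\}$, now viewed as a function of nonnegative real vectors. First,
$$F(b)=\min_\theta\sum_c b_c\,\ell_c(\theta),\tag{3}$$
where $\theta$ ranges over class distributions. The loss is $\ell_c(\theta)=(1-\theta_c)^2+\sum_{c'\ne c}\theta_{c'}^2$ for the Gini index and $\ell_c(\theta)=-\log\theta_c$ for entropy. For $b\ne0$, the minimum is attained at $\theta=b/|b|$. The losses are nonnegative, so $F$ is nondecreasing in each count. Moreover, $F(rb)=rF(b)$ for $r\ge0$.

Second, $\delta(b)\le F(b)$. For the Gini index, this follows from $\sum_c b_c^2\le|b|\max_c b_c$. For entropy, it follows because all classes except one majority class have $b_c\le|b|/2$.

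Third, let $\kappa=2\log n+3$, and let $\mathbf 1$ be the all-ones vector. If $|b|\le n^2$ and $a\ge1$, then
$$F(b+a\mathbf 1)\le F(b)+ma\kappa.\tag{4}$$
For the Gini index, every partial derivative is at most 2. For entropy, the derivative of $F(b+r\mathbf 1)$ is at most $m\log((|b|+ma)/r)$ for $0<r\le a$. Integration gives $ma\log(e(|b|+ma)/a)\le ma\kappa$.

**Theorem 11** *For two attributes and $m$ classes, a legal grid whose Gini index, or entropy, is at most $1+\varepsilon$ times the minimum can be found in deterministic time $(\varepsilon^{-1}\log n)^{O(mk^2)}\,n$.*

**Proof** Let $\gamma=\varepsilon/20$. Let $b$ and $b'$ be the count vectors of a cell in $S$ and $S_w$. With $a=w\Lambda/\gamma$, Lemma 8 gives, coordinate by coordinate,
$$wb'\le(1+\gamma)b+a\mathbf 1,\qquad(1-\gamma)b\le wb'+a\mathbf 1.$$
Monotonicity, homogeneity, and (4) yield (2) with $\beta=k^2m\kappa\Lambda/\gamma$. Also $\mathit{OPT}\le\kappa n\le\beta n$. By Lemma 9, it remains to handle a sample whose minimum is at most $t=\lceil5\beta/\gamma\rceil$. Call this sample $S$ from now on, and let $G^*$ be an optimal legal grid for it.

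Since $\delta\le F$, the grid $G^*$ makes at most $t$ errors and is admissible. Theorem 7 supplies an auxiliary grid, from which we compute the frame and the depths. (If that algorithm reports failure, the minimum exceeds $t$ and this run is skipped.)

*A weighted subset.* Discard the points of infinite depth. Group the others by frame cell, by the direction of a witness attaining their depth, and by $j=\lfloor\log d(p)\rfloor$. Let $L=4\lambda\Lambda/\gamma^2$. Thin each group by Lemma 8 with weight $w_j=\max\{1,2^j/L\}$, and give this weight to its retained points. Let $K$ be the resulting weighted set.

Consider a retained point in a group with index $j$. The rectangle spanned by the point and its witness contains fewer than $2^{j+1}$ points of the frame cell. By Lemma 8, it contains at most
$$2\cdot2^{j+1}/w_j+\Lambda/\gamma\le5L$$
retained points of the group. Theorem 4 thus applies to each thinned group with $\tau=\lceil5L\rceil$. There are at most $4f^2\lambda$ groups, so $K$ is $D$-sparse with $D$ polynomial in $k$, $m$, $1/\varepsilon$, and $\log n$.

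*Accuracy.* Let $C$ be an impure cell of an admissible grid, let $Z$ be a frame cell, and put $r=|S\cap C\cap Z|$. By Lemma 2, all these $r$ points have depth at most $r$. They belong to at most $4\lambda$ groups, all with $2^j\le r$. Groups with $w_j=1$ are kept intact, and the others have $w_j\le r/L$. Hence the weight of $K\cap C\cap Z$ differs from $r$ by at most
$$\gamma r+4\lambda\,\frac rL\,\frac\Lambda\gamma=2\gamma r.$$
Frame cells are pure, so every class count in $C$ is preserved within a factor $1\pm2\gamma$. Pure cells of the grid remain pure. Therefore every admissible grid $G$ satisfies
$$(1-2\gamma)F(S,G)\le F(K,G)\le(1+2\gamma)F(S,G),\tag{5}$$
where $F(K,G)$ is computed from weighted counts.

*Labels.* Let $\Theta$ consist of the distributions $\tilde b/|\tilde b|$, where $\tilde b\ne0$ and each entry of $\tilde b$ is zero or a power of $1+\gamma$ in $[1,4n]$. For each assignment of members of $\Theta$ to the cells, apply Corollary 6. A point of class $c$ in a cell labeled $\theta$ costs its weight times $\ell_c(\theta)$. Infinite losses are replaced by $2t+1$. Let $G$ be the grid of least cost over all assignments.

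To bound this cost, consider $G^*$. Its pure cells can be labeled at zero cost. In an impure cell, every nonzero entry of the weighted count vector $b$ lies in $[1,2n]$. Round these entries up to powers of $1+\gamma$, obtaining $\tilde b$. Then
$$\sum_c b_c\,\ell_c(\tilde b/|\tilde b|)\le F(\tilde b)\le(1+\gamma)F(b).$$
By (5), the least cost is at most $(1+\gamma)(1+2\gamma)F(S,G^*)\le2t$. It therefore involves no replaced loss, and by (3) it is at least $F(K,G)$. Applying (5) again shows that $G$ is within the factor
$$\rho=\frac{(1+\gamma)(1+2\gamma)}{1-2\gamma}$$
of the minimum. The factor given by Lemma 9 is then at most $e^{10\gamma}\le1+\varepsilon$.

There are $|\Theta|^{k^2}=(\varepsilon^{-1}\log n)^{O(mk^2)}$ assignments. Each takes $(kD)^{O(k)}n\log n$ time. This and the remaining steps fit within the stated bound. □

As in Theorem 10, this bound is a function of $k$, $m$, and $\varepsilon$ times $n^{1+o(1)}$.

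## 6. Limits of Further Speed-up

We now show that the dependence on $\varepsilon$ and the restriction to two attributes are inherent. Below, $g$ denotes an arbitrary computable function. Coordinates are integers and may be tied, and a cut at $z$ separates the values up to $z$ from the larger ones.

The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables. We use the following published results.

- Deciding whether an $M$-vertex graph has a clique of size $h$ is W[1]-hard in $h$ (Downey & Fellows, 1995). Under ETH it cannot be done in time $g(h)M^{o(h)}$ (Chen et al., 2006).
- Consider $e$ constraints, each on two variables and given by a list of allowed pairs of values. Deciding their joint satisfiability generalizes the clique problem and is W[1]-hard in $e$. Under ETH it cannot be done in time $g(e)N^{o(e/\log e)}$, where $N$ is the input size (Marx, 2010).

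**Theorem 12** *For two attributes and two classes, exact TSE minimization is W[1]-hard in $k$. Under ETH, no algorithm achieves the factor $1+\varepsilon$, for every given $\varepsilon$, in time $g(k)(n/\varepsilon)^{o(k)}$.*

**Proof** Take a graph on the vertices $0,\dots,M-1$ and a clique size $h$, and set $k=h+1$. For $1\le i,j\le h$ and vertices $a,b$, call $(i,j,a,b)$ *forbidden* in two cases: when $i=j$ and $a\ne b$, and when $i\ne j$ and $a,b$ are equal or nonadjacent. Let $T$ be the number of forbidden tuples.

For each forbidden tuple, create the four points
$$\bigl((i-1)M+a+\mu,\ (j-1)M+b+\nu\bigr),\qquad\mu,\nu\in\{0,1\},$$
of class $i+j+\mu+\nu+1$ modulo 2. For $0\le i,j\le h$, also place an *anchor* at $(iM,jM)$, consisting of $4T+1$ points of class $i+j$ modulo 2.

A grid with at most $4T$ errors must separate all adjacent anchors. Its cuts are therefore at $(i-1)M+a_i$ and $(j-1)M+b_j$, for some vertices $a_i,b_j$. In any grid of this form, each cell contains one anchor, which determines its majority class.

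Consider the four points of a forbidden tuple $(i,j,a,b)$. If $(a_i,b_j)\ne(a,b)$, they form two pairs of opposite classes, each pair lying within a cell. They cause exactly two errors. If $(a_i,b_j)=(a,b)$, the point indexed by $\mu,\nu$ lies in a cell of class $i+j+\mu+\nu$, so all four are errors.

Thus the minimum is $2T$ exactly when no $(i,j,a_i,b_j)$ is forbidden for some choice of cuts. This means that $a_i=b_i$ for all $i$ and that these vertices form an $h$-clique. The sample has $n=O(h^4M^2)$ points. Finally, an approximation with $\varepsilon=1/(n+1)$ is exact. □

In particular, the factor $\varepsilon^{-O(k)}$ in Theorem 10 cannot be replaced by $\varepsilon^{-o(k)}$ under ETH. This holds even if any fixed polynomial in $n$ and any computable function of $k$ are allowed. Since the minimum error is at most $n$, the same applies to the exponent of $t+1$ in Theorem 7.

With a third attribute, approximation does not help. The diagonal that copies a choice between two axes in the next proof is also used by Bonnet et al. (2017).

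**Theorem 13** *For three attributes and two classes, deciding whether there is an error-free grid with at most $k$ intervals per attribute is W[1]-hard in $k$. Under ETH it cannot be done in time $g(k)n^{o(k/\log k)}$.*

**Proof** Take $e$ constraints with nonempty lists, on at most $2e$ variables. By renaming values and repeating list entries, we may assume that the values lie in $\{0,\dots,M-1\}$ and that every list is indexed by this same set. If variable $i$ occurs in constraint $l$, let $\varphi_{il}(b)$ be the value given to it by entry $b$.

Set $k=4e+1$. For $r=0,\dots,4e$, create the points $(rM,0,0)$, $(0,rM,0)$, and $(0,0,rM)$. They are red for even $r$ and blue for odd $r$. These points force exactly one cut between consecutive multiples of $M$ on each axis. Number the resulting intervals $0,\dots,4e$.

Write $\langle i,a\rangle=(2i-1)M+a$ for $0\le a\le M$. Let cut number $2i$ on the three axes be at $\langle i,\xi_i\rangle$, $\langle i,\eta_i\rangle$, and $\langle i,\zeta_i\rangle$, respectively. The *offsets* $\xi_i,\eta_i,\zeta_i$ lie in $\{0,\dots,M-1\}$. A coordinate $\langle i,a\rangle$ falls in interval $2i-1$ if $a$ is at most the offset, and in interval $2i$ otherwise.

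For each constraint $l$, add the red points $(0,\langle l,a\rangle,\langle l,a\rangle)$, $0\le a\le M$, and the two blue points
$$(0,\langle l,0\rangle,\langle l,M\rangle),\qquad(0,\langle l,M\rangle,\langle l,0\rangle).$$
Their cells are pure if and only if $\eta_l=\zeta_l$.

For each variable $i$ of constraint $l$, write $\varphi=\varphi_{il}$ and add the two blue points
$$(\langle i,M\rangle,\langle l,0\rangle,\langle l,M\rangle),\qquad(\langle i,0\rangle,\langle l,M\rangle,\langle l,0\rangle).$$
For $b=0,\dots,M-1$, also add the two red points
$$(\langle i,\varphi(b)\rangle,\langle l,b\rangle,\langle l,b+1\rangle),\qquad(\langle i,\varphi(b)+1\rangle,\langle l,b+1\rangle,\langle l,b\rangle).$$

Suppose that $\eta_l=\zeta_l$. If $b\ne\eta_l$, the last two coordinates of each red point fall in equally numbered intervals, so it shares no cell with a blue point. If $b=\eta_l$, each red point can share a cell only with the corresponding blue point. The first does so exactly when $\varphi(b)>\xi_i$, and the second exactly when $\varphi(b)<\xi_i$. These cells are thus pure if and only if $\xi_i=\varphi_{il}(\eta_l)$.

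The groups of points added for different $l$ and $(i,l)$ occupy disjoint sets of cells, and they avoid the cells of the forcing points. Hence an error-free grid exists if and only if the values $\xi_i$ can be chosen to agree with one entry of every list. The sample has $O(eM)$ points. □

An algorithm with any finite approximation factor must return a grid of value zero whenever one exists. Theorem 13 therefore excludes such an algorithm with running time $g(k)n^{O(1)}$ for three attributes, unless FPT = W[1]. This applies to *TSE*, the Gini index, and entropy alike.

## 7. Conclusion

For one attribute, alternations identify the cut points worth examining. For two attributes, they identify the data points worth keeping, and they force those points to be sparse. This yields approximation schemes for *TSE*, the Gini index, and entropy that respect the arity bound and make no assumption on the noise. For fixed arity and accuracy, their time is almost linear in the sample size. The number of classes must also be fixed for the Gini index and entropy, but not for *TSE*. Unless FPT = W[1], two is the largest number of attributes for which such schemes exist.

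The results are asymptotic, and we have not tested the algorithms empirically. It remains open whether the exponent $O(mk^2)$ for the Gini index and entropy can be reduced to $O(k)$, at the cost of a factor depending only on $k$ and $m$.
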